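# Exact Convergence Factors of Inertial Splitting Schemes for Semialgebraic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial proximal splitting converges linearly when the objective has Kurdyka–Łojasiewicz (KL) exponent 1/2, but the KL argument does not identify the convergence factor. We ask which numbers can occur as the factor at a given critical point of a semialgebraic problem. Within an explicit range there are only finitely many. Each is a nonlinear eigenvalue, and the ratio of successive errors converges to it. No convexity, partial smoothness or strict complementarity is needed. The range is sharp for standard parameter choices, and below it one convex problem in $\mathbb R^3$ has a continuum of factors. We also determine, to leading order, the best factor that constant Nesterov-type extrapolation can guarantee on weakly convex semialgebraic problems.

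## 1. Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^n}\ \Phi(x)=f(x)+g(x),\tag{1}$$
where $f$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous (l.s.c.), and both are semialgebraic. Least squares with an $\ell_1$, $\ell_0$ or SCAD penalty is of this form and has KL exponent $1/2$ [3].

Johnstone and Moulin [1] showed that for this exponent the multi-step inertial method of Liang, Fadili and Peyré [2] converges linearly. Their result holds at degenerate critical points, where the iteration need not have a linearization. They observed numerically that inertia improves the convergence factor, and left its estimation open. We ask a more basic question: *what is the set of factors with which the iterates can approach a given point?* For a smooth iteration, the possible factors are moduli of eigenvalues of the Jacobian. Without a Jacobian it is not clear that the set is finite, or that it has anything to do with the factors seen on quadratics.

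Sharp local factors are known when the iteration can be linearized. This happens under partial smoothness and nondegeneracy [2], under strict complementarity for the Lasso [4], and for $C^4$ or $C^2$ objectives satisfying the Polyak–Łojasiewicz inequality [5, 6].

Otherwise one has worst-case bounds. For convex problems with quadratic growth constant $\mu$, Aujol et al. [7] bound the objective gap by $O(e^{-\tau\sqrt{\mu/L}\,k})$, with $\tau\to1/2$ as $\mu/L\to0$. A related scheme attains $\tau=2-\sqrt2$ if the minimizer is unique [7, Table 1]. Pokutta and Stellato [8] determine the worst asymptotic factor of Nesterov's method over all smooth strongly convex functions. Without convexity, the KL inequality permits no uniform acceleration [9].

**Contributions:** We define an explicit function $\delta(\rho)$ of the algorithm's parameters and prove the following.

- If the factor $\rho$ of a trajectory satisfies $\delta(\rho)>0$, then it belongs to a finite set of eigenvalues, and $x_{k+1}-x^*=\rho(x_k-x^*)+o(\|x_k-x^*\|)$ (Theorem 5).
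- On weakly convex problems, tuned extrapolation attains an explicit factor that is optimal to leading order (Theorems 6 and 8). In the convex case the exponent above becomes $\tau=2$, with no uniqueness assumption.
- The condition $\delta(\rho)>0$ is sharp for standard parameter choices (Theorem 9), and finiteness can fail without it (Section 7.1).

Unlike the bounds in [7], ours are asymptotic and use semialgebraicity.

Our main tool is a version of the Lyapunov function of [1, 2] for the reweighted sequence $\rho^{-k}(x_k-x^*)$. It decreases, up to negligible errors, because a semialgebraic problem becomes homogeneous of degree two under magnification. Exponential reweighting is standard [10], and homogeneity is known to improve inertial rates [11]. The comparison of two weights in Theorem 5 follows the pattern of Perron-type theorems for difference equations [12]. Our spiral examples adapt the polygonal cycles of [13].

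**Notation:** The *convergence factor* of $x_k\to x^*$ is
$$\bar\rho\triangleq\limsup_k\|x_k-x^*\|^{1/k}.$$
A function $H$ is *2-homogeneous* if $H(tx)=t^2H(x)$ for $t>0$. The letter $K$ denotes positive constants, which may change from line to line.

## 2. Mathematical Background

We refer to [14] for the limiting subdifferential $\partial$, the proximal operator and epi-convergence. We use three facts about semialgebraic sets [15]. They are closed under first-order definitions. They admit semialgebraic selections. A semialgebraic function of one variable is piecewise $C^1$ and piecewise monotone.

**Definition.** $\Phi$ has KL exponent $1/2$ at $x^*$ with constant $\mu>0$ if
$$d(0,\partial\Phi(x))^2\ge2\mu\,(\Phi(x)-\Phi(x^*))\tag{2}$$
whenever $(x,\Phi(x))$ is close to $(x^*,\Phi(x^*))$.

The next assumption is made in all our results. In it, $x^*$ is the limit of the iterates and $\gamma\in(0,1/L]$ is the stepsize.

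**Assumption 1.** The function $g$ is proper, l.s.c. and semialgebraic. The function $f$ has an $L$-Lipschitz gradient and is semialgebraic or $C^2$. The constant $l\in[0,L]$ makes $f+\frac l2\|\cdot\|^2$ convex near $x^*$. Finally, either $m=0$, or $m=1-\gamma\omega\in(0,1]$ where $g+\frac\omega2\|\cdot\|^2$ is convex near $x^*$.

The choice $l=L$, $m=0$ is always valid. Convex $f$ and $g$ allow $l=0$, $m=1$. We record a standard consequence of semialgebraicity.

**Lemma 1.** *(i) Let $G$ be l.s.c. and semialgebraic with $G\ge G(0)=0$. As $t\downarrow0$, the functions $G_t=t^{-2}G(t\,\cdot)$ epi-converge to a 2-homogeneous semialgebraic function $\hat G$. That is, if $t_k\downarrow0$ and $u_k\to u$, then $\liminf G_{t_k}(u_k)\ge\hat G(u)$, and for some choice of $u_k\to u$ we have $G_{t_k}(u_k)\to\hat G(u)$.*

*(ii) Let $h$ be semialgebraic or $C^2$, with Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. Then $t^{-2}h(t\,\cdot)$ converges locally uniformly, together with its gradient, to a 2-homogeneous semialgebraic function $\hat h$.*

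*Proof.* For each $w$, the function $t\mapsto d(w,\operatorname{epi}G_t)$ is semialgebraic and bounded by $\|w\|$, so it has a limit. Hence the inner and outer limits of the epigraphs agree. Likewise $\nabla h(tu)/t$ has a limit for each $u$, and these maps are equi-Lipschitz in $u$. Homogeneity follows by rescaling $t$. The limits are first-order definable, or quadratic in the $C^2$ case. ∎

## 3. The Inertial Algorithms and Their Eigenvalues

Let $s\ge1$ and $I=\{0,\dots,s-1\}$. We take the method of [2] with constant real parameters $a_i,b_i$ and arbitrary starting points $x_0,\dots,x_{-s}$.

**Algorithm (MiFB).** For $k\ge0$,
$$y_{a,k}=x_k+\sum_{i\in I}a_i(x_{k-i}-x_{k-i-1}),\qquad y_{b,k}=x_k+\sum_{i\in I}b_i(x_{k-i}-x_{k-i-1}),$$
$$x_{k+1}\in\operatorname{prox}_{\gamma g}\big(y_{a,k}-\gamma\nabla f(y_{b,k})\big).$$

We assume that $x_k\to x^*$ (see [2, Thm. 2.2] for sufficient conditions) and translate so that $x^*=0$. By lower semicontinuity, $0\in\operatorname{prox}_{\gamma g}(-\gamma\nabla f(0))$. Define
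$$G(x)\triangleq\tfrac12\|x\|^2+\gamma\big(g(x)-g(0)+\langle\nabla f(0),x\rangle\big),$$
$$h(x)\triangleq\tfrac{\gamma L}2\|x\|^2-\gamma\big(f(x)-f(0)-\langle\nabla f(0),x\rangle\big),\qquad\psi\triangleq h+\tfrac{1-\gamma L}2\|\cdot\|^2.$$
Then $\gamma(\Phi-\Phi(0))=G-\psi$ and $G\ge G(0)=0$. With $M\triangleq\gamma(L+l)$, near the origin we have
$$G(x)\ge\tfrac m2\|x\|^2,\qquad0\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\tfrac M2\|x-y\|^2.\tag{3}$$
The limits $\hat G,\hat h$ of Lemma 1 satisfy (3) everywhere. A hat on any other function means that $G,h$ are replaced by $\hat G,\hat h$.

The iterate $x_{k+1}$ minimizes $G-\langle\xi_k,\cdot\rangle$, where $\xi_k\triangleq y_{a,k}-\gamma Ly_{b,k}+\nabla h(y_{b,k})$. Hence, for large $k$ and all $v$ near $0$,
$$G(x_{k+1})+\tfrac m2\|x_{k+1}-v\|^2\le G(v)+\langle\xi_k,x_{k+1}-v\rangle.\tag{4}$$
Let $R_k\triangleq\max_{-s\le j\le1}\|x_{k+j}\|$. Taking $v=0$ gives
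$$0\le G(x_{k+1})\le KR_k^2,\qquad|\Phi(x_{k+1})-\Phi(0)|\le KR_k^2.\tag{5}$$
We call $(\hat x_1,\hat x_0,\dots,\hat x_{-s})$ a *tangent step* if it satisfies (4) with $k=0$ and with $\hat G,\hat h$, for all $v\in\mathbb R^n$.

For $\rho>0$ put
$$p_a(\rho)\triangleq1-(1-\rho)\sum_{i\in I}a_i\rho^{-i-1},\qquad A_i(\rho)\triangleq a_i\rho^{-i-1}+(1-\rho)\sum_{j>i}a_j\rho^{-j-1}.$$
Define $p_b,B_i$ in the same way from the $b_i$, and let $P\triangleq p_a-\gamma Lp_b$ and $C_i\triangleq A_i-\gamma LB_i$. Set
$$e_{k,i}\triangleq\rho^i(x_{k-i}-\rho x_{k-i-1}),\qquad-1\le i\le s-1.$$
Substituting $\rho^jx_{k-j}=x_k-\sum_{0\le i<j}e_{k,i}$ gives
$$y_{b,k}=p_bx_k+\sum_{i\in I}B_ie_{k,i},\qquad y_{a,k}-\gamma Ly_{b,k}=Px_k+\sum_{i\in I}C_ie_{k,i}.\tag{6}$$
Direct differentiation gives $\sum_iB_i=\rho p_b'$ and $\sum_iC_i=\rho P'$.

**Definition.** Let $\rho>0$ and $p_b(\rho)>0$. We call $\rho$ *admissible* if
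$$\delta(\rho)\triangleq m\rho+P-2\sum_{i\in I}|C_i|-\frac M{p_b}\Big(\sum_{i\in I}|B_i|\Big)^2>0.\tag{7}$$
We call $\rho$ an *eigenvalue*, with eigenvector $u\ne0$, if
$$u\in\arg\min_v\ \rho\,\hat G(v)-\langle Pu+p_b\nabla\hat h(u),v\rangle.\tag{8}$$

Condition (8) says that $\rho^ku$ is a trajectory of MiFB on the magnified problem. The admissible set is open. Three special cases are worth noting.

- Without inertia, $\delta(\rho)=m\rho+1-\gamma L$. Every $\rho$ is admissible if $\gamma<1/L$.
- The heavy-ball method and iPiano [16] have $s=1$, $a_0=a\ge0$, $b_0=0$. With $m=0$, the admissible range is $\rho>3a/(1+a-\gamma L)$.
- If $a_i=b_i$ for all $i$, then $\rho$ is an eigenvalue exactly when $q=\rho/p_a(\rho)$ is an eigenvalue of the noninertial method. If the $a_i$ are nonnegative and not all zero, then $\rho<1$ implies $\rho<q$.

The number $\delta(1)$ plays the role of the descent constant in [1, 2]. When $0\le b_i\le a_i$, their parameter condition forces $\gamma L+2\sum_ia_i<1$, and this implies $\delta(1)>0$.

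## 4. Convergence Factor Analysis

Fix an admissible $\rho$ and let $z_k\triangleq(x_k,\dots,x_{k-s})$. Define
$$F_\rho\triangleq\rho G-p_bh-\tfrac P2\|\cdot\|^2,\qquad\alpha_i\triangleq|C_i|+\frac M{p_b}|B_i|\sum_{j\in I}|B_j|,\qquad\varepsilon\triangleq\frac{\delta(\rho)}{s+1},$$
$$\Psi_\rho(z_k)\triangleq2F_\rho(x_k)+\sum_{i\in I}\Big(\sum_{j=i}^{s-1}(\alpha_j+\varepsilon)\Big)\|e_{k,i}\|^2,\qquad E_k(\rho)\triangleq\sum_{i=-1}^{s-1}\|e_{k,i}\|^2.$$
Since $F_1=\gamma(\Phi-\Phi(0))$, the function $\Psi_1$ has the form of the Lyapunov function in [1, 2].

**Lemma 2.** *Every tangent step satisfies*
$$\rho^{-2}\hat\Psi_\rho(\hat z_1)\le\hat\Psi_\rho(\hat z_0)-\varepsilon\hat E_0(\rho),\tag{9}$$
*where $\hat z_j$ and $\hat E_0$ are formed from the $\hat x_j$. If $\rho=1$, the same inequality holds for $\Psi_1$ along the actual iterates, for large $k$.*

*Proof.* We omit hats and write $e_i=e_{0,i}$, $x=x_0$, $\tilde x=x_1/\rho$ and $\tilde y=y_{b,0}/p_b$. Thus $e_{-1}=\tilde x-x$. Take $v=\rho x$ in (4) and divide by $\rho$. By homogeneity and (6),
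$$\rho G(\tilde x)+\tfrac{m\rho}2\|e_{-1}\|^2\le\rho G(x)+\Big\langle Px+\sum_{i\in I}C_ie_i+p_b\nabla h(\tilde y),\,e_{-1}\Big\rangle.$$
Now $2\langle x,e_{-1}\rangle=\|\tilde x\|^2-\|x\|^2-\|e_{-1}\|^2$, and (3) gives
$$\langle\nabla h(\tilde y),e_{-1}\rangle\le h(\tilde x)-h(x)+\tfrac M2\|\tilde y-x\|^2.$$
Therefore
$$2F_\rho(\tilde x)+(m\rho+P)\|e_{-1}\|^2\le2F_\rho(x)+2\sum_{i\in I}C_i\langle e_i,e_{-1}\rangle+\frac M{p_b}\Big\|\sum_{i\in I}B_ie_i\Big\|^2.$$
The Young and Cauchy–Schwarz inequalities turn this into
$$2F_\rho(\tilde x)+\Big(\delta(\rho)+\sum_{i\in I}\alpha_i\Big)\|e_{-1}\|^2\le2F_\rho(x)+\sum_{i\in I}\alpha_i\|e_i\|^2.$$
This is (9), because $F_\rho(x_1)=\rho^2F_\rho(\tilde x)$ and $e_{1,i}=\rho e_{0,i-1}$. For $\rho=1$, homogeneity was not used. ∎

The same quantity $\delta(\rho)$ controls the eigenvalues, through a Sard-type argument.

**Lemma 3.** *Every eigenvector satisfies $\hat F_\rho(u)=0$. Only finitely many eigenvalues are admissible.*

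*Proof.* Restrict (8) to $v=tu$ and differentiate at $t=1$. Euler's identity gives $\hat F_\rho(u)=0$.

The admissible eigenvalues form a semialgebraic set. If it is infinite, it contains an interval. On a subinterval we may select eigenvectors $u(\rho)$ such that $u(\rho)$ and $\hat G(u(\rho))$ are $C^1$. Restricting (8) to $v=u(r)$ shows that $\frac d{dr}\hat F_\rho(u(r))$ vanishes at $r=\rho$. Differentiating $\hat F_\rho(u(\rho))=0$ then gives $(\partial_\rho\hat F_\rho)(u)=0$ at $u=u(\rho)$. Hence
$$0=2\rho(\partial_\rho\hat F_\rho)(u)-\hat F_\rho(u)=\rho\hat G(u)+(p_b-2B)\hat h(u)+\tfrac12\Big(P-2\sum_iC_i\Big)\|u\|^2,$$
where $B=\sum_iB_i$. We have $p_b-2B\ge-B^2/p_b$. By (3), $\hat G(u)\ge\frac m2\|u\|^2$ and $0\le\hat h(u)\le\frac M2\|u\|^2$. So the right side is at least $\frac12\delta(\rho)\|u\|^2>0$, a contradiction. ∎

Next we transfer (9) to the iterates.

**Lemma 4.** *Suppose that along a subsequence $R_k>0$ and $x_{k+j}/R_k\to\hat x_j$ for $-s\le j\le1$. Then $(\hat x_j)$ is a nonzero tangent step, and $G(x_{k+1})/R_k^2\to\hat G(\hat x_1)$. Consequently, for admissible $\rho$,*
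$$\rho^{-2}\Psi_\rho(z_{k+1})\le\Psi_\rho(z_k)-\varepsilon E_k(\rho)+o(R_k^2).\tag{10}$$
*If $E_k(\rho)/R_k^2\to0$ along the subsequence, then $\hat x_0$ is an eigenvector for $\rho$.*

*Proof.* By Lemma 1(ii), $\xi_k/R_k\to\hat\xi_0$. Given $v$, choose $v_k\to v$ with $G(R_kv_k)/R_k^2\to\hat G(v)$. Testing (4) at $R_kv_k$ yields
$$\limsup\frac{G(x_{k+1})}{R_k^2}+\tfrac m2\|\hat x_1-v\|^2\le\hat G(v)+\langle\hat\xi_0,\hat x_1-v\rangle.$$
The lower limit of the same quotient is at least $\hat G(\hat x_1)$, so we have a tangent step. Taking $v=\hat x_1$ shows that the quotient converges to $\hat G(\hat x_1)$, which is finite by (5).

It follows that $\Psi_\rho(z_{k+1})/R_k^2\to\hat\Psi_\rho(\hat z_1)$, while $\liminf\Psi_\rho(z_k)/R_k^2\ge\hat\Psi_\rho(\hat z_0)$. Every subsequence with $R_k>0$ has a further subsequence of the kind considered, so (9) implies (10). When $R_k=0$, (10) is trivial.

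Finally, $E_k(\rho)/R_k^2\to0$ forces $\hat x_j=\rho^j\hat x_0$. Then $\hat x_0\ne0$, and the tangent step inequality gives (8). ∎

We can now prove the main result.

**Theorem 5.** *Suppose the convergence factor $\bar\rho$ is admissible. Then:*

*(a) $\bar\rho$ is one of the finitely many admissible eigenvalues;*

*(b) $x_{k+1}-x^*=\bar\rho\,(x_k-x^*)+o(\|x_k-x^*\|)$;*

*(c) every cluster point of $(x_k-x^*)/\|x_k-x^*\|$ is an eigenvector for $\bar\rho$.*

*Proof.* Let $\rho$ be admissible and not an eigenvalue. By Lemma 4, $E_k(\rho)\ge R_k^2/K$ for large $k$. By (10), the sequence $W_k\triangleq\rho^{-2k}\Psi_\rho(z_k)$ eventually satisfies
$$W_{k+1}\le W_k-K^{-1}\rho^{-2k}R_k^2.$$

**Case 1:** $\rho<\bar\rho$. Then $\sum_k\rho^{-2k}R_k^2=\infty$, so $\Psi_\rho(z_k)<0$ for all large $k$. In particular $R_k>0$.

**Case 2:** $\rho>\bar\rho$. Since $G\ge0$, we have $W_k\ge-K\rho^{-2k}R_k^2\to0$. As $W_k$ is eventually nonincreasing, $\Psi_\rho(z_k)\ge0$ for all large $k$.

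By Lemma 3 there are admissible non-eigenvalues $\rho_1<\bar\rho<\rho_2$ arbitrarily close to $\bar\rho$. In the rest of the proof, $K$ does not depend on them.

The inequality $\Psi_{\rho_1}(z_k)<0$ implies $G(x_k)\le KR_k^2$, and (5) bounds $G(x_{k+1})$ in the same way. The coefficients of $\Psi_\rho$ are locally Lipschitz in $\rho$. The two cases therefore give, for large $k$,
$$\Psi_{\bar\rho}(z_k)\le K(\bar\rho-\rho_1)R_k^2,\qquad\Psi_{\bar\rho}(z_{k+1})\ge-K(\rho_2-\bar\rho)R_k^2.$$
Inserting these bounds in (10) with $\rho=\bar\rho$ yields
$$\limsup_kE_k(\bar\rho)/R_k^2\le K(\rho_2-\rho_1).$$
Hence $E_k(\bar\rho)=o(R_k^2)$. This implies $R_k=O(\|x_k\|)$, and (b) follows. Lemma 4 gives (a) and (c). ∎

The KL inequality alone cannot give this theorem. The strongly convex function with $f'(x)=x(2+\sin\log|x|)$ satisfies (2). For gradient descent with a small stepsize, the error ratio $1-\gamma(2+\sin\log|x_k|)$ has no limit.

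## 5. Accelerated Factors under the KL Inequality

Let $s=1$, $a_0=b_0=a$ and $m>0$. Put
$$c\triangleq1+\gamma l,\qquad\sigma\triangleq1-\sqrt{m/c},$$
and let $\eta>0$ solve
$$\eta(\eta+\sigma)=\gamma\mu/c.\tag{11}$$
The number $\sigma$ measures nonconvexity and vanishes in the convex case.

**Theorem 6.** *Assume (2), and let $0<a<1-\sigma$.*

*(a) Either $\bar\rho<\sqrt{a/(1-\sigma)}$, or $(1/\bar\rho-1)(1-a/\bar\rho)\ge\gamma\mu/c$.*

*(b) If $a=(1-\sigma)/(1+\eta)^2$, then*
$$\|x_k-x^*\|=O\big((1+\eta)^{-k}\big),\qquad|\Phi(x_k)-\Phi(x^*)|=O\big((1+\eta)^{-2k}\big).$$

*(c) If $f$ and $g$ are convex and $c=m=1$, then (2) may be replaced by the growth condition $\Phi-\min\Phi\ge\frac\mu2d(\cdot,\arg\min\Phi)^2$ near $x^*$.*

*Proof.* Write $p=p_a=1+a-a/\rho$, $y_k=y_{a,k}$ and $\rho_0=\sqrt{a/(1-\sigma)}\in(a,1)$. On $[\rho_0,1]$ we have $p-\rho=(1-\rho)(\rho-a)/\rho\ge0$. Since $A_0=a/\rho$ and $p-2A_0\ge-A_0^2/p$,
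$$\delta(\rho)\ge m\rho-\frac{ca^2}{\rho^2p}\ge m\rho-\frac{ca^2}{\rho^3}\ge0.$$
The second inequality is strict for $\rho<1$ and the third for $\rho>\rho_0$. So all of $[\rho_0,1]$ is admissible.

We first check that $\bar\rho<1$, as in [1]. Since $\xi_k=\nabla\psi(y_k)$,
$$w_{k+1}\triangleq\gamma^{-1}\big(\nabla\psi(y_k)-\nabla\psi(x_{k+1})\big)\in\partial\Phi(x_{k+1}),\qquad\|w_{k+1}\|^2\le KE_k(1).$$
By Lemma 2 and (5), $\Psi_1(z_k)$ eventually decreases to $0$. By (2), $\Psi_1(z_{k+1})\le KE_k(1)$. Lemma 2 now shows that $\Psi_1(z_k)$ and $E_k(1)$ decay geometrically. Hence $\bar\rho<1$.

Suppose $\bar\rho\ge\rho_0$. Put $t=1/\bar\rho$ and
$$\nu\triangleq p(\bar\rho)/\bar\rho-1=(t-1)(1-at)>0.$$
By Theorem 5, along a subsequence $x_{k+1}/R_k$ tends to an eigenvector $u$, and $y_k/R_k\to(1+\nu)u$. Lemma 3 gives $\hat G(u)=(1+\nu)\hat\psi(u)$, so $\hat\psi(u)>0$ by (3). By Lemma 4,
$$\frac{\gamma(\Phi(x_{k+1})-\Phi(0))}{R_k^2}\to\nu\hat\psi(u),\qquad\frac{\gamma w_{k+1}}{R_k}\to\nu\nabla\hat\psi(u).\tag{12}$$
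Also $\|\nabla\hat\psi(u)\|^2\le2c\,\hat\psi(u)$, because (3) gives
$$0\le\hat\psi\big(u-\nabla\hat\psi(u)/c\big)\le\hat\psi(u)-\|\nabla\hat\psi(u)\|^2/(2c).$$
Passing to the limit in (2) yields $2c\nu^2\hat\psi(u)\ge2\gamma\mu\nu\hat\psi(u)$. Thus $\nu\ge\gamma\mu/c$, which proves (a).

In (b) we have $\rho_0=1/(1+\eta)$. The function $(t-1)(1-at)$ increases up to $t=(1+a)/(2a)\ge1+\eta$. Its value at $1+\eta$ is $\eta(\eta+\sigma)/(1+\eta)<\gamma\mu/c$. So $\bar\rho\ge\rho_0$ is impossible, and (5) completes the proof of (b).

In (c), convexity and the growth condition imply (2) with constant $\mu/4$, so everything up to (12) remains valid. Let $v_k$ be the projection of $x_{k+1}$ on $\arg\min\Phi$. Along a further subsequence $v_k/R_k\to v$, and $(\hat G-\hat\psi)(v)\le0$ by Lemma 1. The tangent step inequality and (3) give, for $r>0$,
$$0\ge(\hat G-\hat\psi)(rv)\ge\nu\hat\psi(u)+\nu\langle\nabla\hat\psi(u),rv-u\rangle.$$
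Letting $r\to\infty$ shows that $\langle\nabla\hat\psi(u),v\rangle\le0$. Therefore
$$2\hat\psi(u)\le\langle\nabla\hat\psi(u),u-v\rangle\le\sqrt{2\hat\psi(u)}\,\|u-v\|.$$
By (12) and the growth condition, $\nu\hat\psi(u)\ge\frac{\gamma\mu}2\|u-v\|^2\ge\gamma\mu\,\hat\psi(u)$. So again $\nu\ge\gamma\mu$. ∎

For convex problems with $\gamma=1/L$, the objective gap is $O\big((1+\sqrt{\mu/L})^{-2k}\big)$.

More generally, let $\gamma=1/L$ with $\mu,l,\omega\ll L$. Then $\sigma\sim(l+\omega)/(2L)$. We get $\eta\sim\sqrt{\mu/L}$ when $l+\omega\ll\sqrt{\mu L}$, and $\eta\sim2\mu/(l+\omega)$ when $l+\omega\gg\sqrt{\mu L}$. The curvature scale $\sqrt{\mu L}$ also appears in sufficient conditions for smooth problems [17]. For convex $g$, the range $a<1-\sigma$ is that of Wen, Chen and Pong [18].

## 6. Sharpness of the Results

We identify $\mathbb R^2$ with $\mathbb C$ and look for spirals $x_k=\zeta^k$.

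**Lemma 7.** *Let $\phi=2\pi/N$ with $N\ge3$, let $z\ne0$, and let $\Lambda\in\mathbb C$ satisfy*
$$|\operatorname{Im}\Lambda|\le\tan(\phi/2)\operatorname{Re}\Lambda.\tag{13}$$
*There is a convex, 2-homogeneous, piecewise quadratic $H$ such that $\Lambda x\in\partial H(x)$ on each ray through $e^{ij\phi}z$, $j\in\mathbb Z$, and*
$$\operatorname{Re}\Lambda\,|x|^2\le2H(x)\le\operatorname{Re}\Lambda\,|x|^2/\cos^2(\phi/2).$$

*Proof.* Let $\Gamma$ be the gauge of the regular $N$-gon inscribed in the unit circle with a vertex at $z/|z|$. At a vertex $x$, $\partial\Gamma(x)=\{(1+i\tau)x:|\tau|\le\tan(\phi/2)\}$. Take $H=\frac12\operatorname{Re}\Lambda\cdot\Gamma^2$. ∎

If $\Phi$ is 2-homogeneous and $\Phi\ge\frac\mu2\|\cdot\|^2$, then (2) holds at $0$. This follows from Euler's identity $\langle w,x\rangle=2\Phi(x)$ for $w\in\partial\Phi(x)$.

We first show that $\eta$ in (11) is optimal to leading order.

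**Theorem 8.** *For each $\epsilon\in(0,1)$ there is $d_0>0$ with the following property. Suppose $\eta+\sigma\le d_0$ and $a\in(-1,1]$. Then there is a piecewise quadratic problem on $\mathbb R^3$, satisfying Assumption 1 and (2) with the given constants, on which MiFB with $s=1$, $a_0=b_0=a$ and $x_{-1}=x_0$ converges with*
$$\bar\rho\ge\frac1{1+(1+\epsilon)\eta}.$$
*If $l=0$, the same holds for every $b_0$.*

*Proof.* Let $d=\eta+\sigma$ and $T=1+(1+\epsilon)\eta\le1+2d$. Take $f=-\frac l2\|\cdot\|^2$, so that $\xi_k=cy_{a,k}$. If $l=0$ then $f=0$ and $b_0$ plays no role.

We first work in $\mathbb C$. For $x_k=(e^{i\phi}/t)^k$ we have $y_{a,k}=Yx_{k+1}$, where
$$Y=1+(te^{-i\phi}-1)(1-ate^{-i\phi}).$$
It suffices to find $t\in(1,T]$ and $\phi$ such that $\operatorname{Re}Y\ge1+\eta d$ and $\Lambda=Y-m/c$ satisfies (13). Indeed, we then define $g$ by $G=\frac m2|\cdot|^2+cH$. This gives $\xi_k\in\partial G(x_{k+1})$ and
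$$\gamma\Phi\ge\tfrac c2(\operatorname{Re}Y-1)|\cdot|^2\ge\tfrac{\gamma\mu}2|\cdot|^2.$$

**Case 1:** $(T-1)(1-aT)\ge\eta d$. Take $t=T$, $\phi=0$ and $H=\frac\Lambda2|\cdot|^2$.

**Case 2:** $1-aT<d/(1+\epsilon)$. Then $a=1-O(d)$. Choose $\phi=2\pi/N\in[3d,4d]$ and
$$t=\min\{T,\ (1+a)/(2a\cos\phi)\}\in(1,T].$$
Since $0<t-1\le2d$ and $1-at\ge-2d$, for small $d$ we have
$$\operatorname{Re}Y-1=(t-1)(1-at)+\phi^2+O(d^3)\ge5d^2+O(d^3)\ge\eta d.$$
In particular $\operatorname{Re}\Lambda\ge1-m/c=2\sigma-\sigma^2$. Next,
$$-\operatorname{Im}Y=t\sin\phi\,(1+a-2at\cos\phi)\ge0.$$
This vanishes unless $t=T$. In that case
$$1+a-2aT\cos\phi=(1-aT)-a(T-1)+O(d^2)\le\sigma-\frac{\epsilon d}{1+\epsilon}+O(d^2).$$
So $|\operatorname{Im}Y|/\tan(\phi/2)\le2\sigma-\epsilon d+O(d^2)$, and (13) holds for small $d$.

It remains to start the trajectory from rest. Let $w=c(x_0-Yx_1)$. Add a real coordinate $r$, keep the formula for $f$, and replace $G$ by
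$$G(x)+\tfrac{c+\gamma\mu}2r^2+Kr\quad\text{on }\{r\ge0,\ \langle w,x\rangle+r\le|w|+1\},$$
with the value $+\infty$ elsewhere. Put
$$r_1=|w|+1-\langle w,x_1\rangle>0,\qquad cr_0=(c+\gamma\mu)r_1+K+1.$$
Then $c(x_0,r_0)$ is a subgradient at $(x_1,r_1)$, so a start from rest at $(x_0,r_0)$ leads to $(x_1,r_1)$.

Since $a>-1$, for large $K$ both $c((1+a)r_1-ar_0)$ and $-car_1$ are at most $K$. The later iterates are therefore $(x_k,0)$. Near the origin we have only added to $\Phi$ a $\mu$-strongly convex function of $r$ that is minimized at $0$, so (2) persists. ∎

We now turn to the admissibility condition.

**Theorem 9.** *Let $0\le b_i\le a_i$ for $i\in I$. Suppose $\rho\in(0,1)$ satisfies $P(\rho)>\rho P'(\rho)$ and $\delta(\rho)<0$. Then there is a problem on $\mathbb R^2$, satisfying Assumption 1 with the given constants and (2) for some $\mu>0$, that has a trajectory $x_k=\rho^ke^{2\pi ik/N}$ with $N\ge3$. Its factor is $\rho$, and Theorem 5(b) fails for it.*

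*Proof.* On $(0,1]$ the $B_i$ and $C_i$ are nonnegative, and $p_a-p_b$ is nonpositive and nondecreasing. Thus
$$0<P-\rho P'\le(1-\gamma L)(p_b-\rho p_b').$$
So $p_b>0$ and $\beta\triangleq\rho p_b'/p_b\in[0,1)$, and (7) reads $\delta=m\rho+P-2\rho P'-Mp_b\beta^2$.

Let $\phi=2\pi/N$ be small and $\zeta=\rho e^{i\phi}$. Take $H_1$ from Lemma 7 with $\Lambda_1=\frac\beta{1-\beta}e^{i\phi/2}$ and $z=p_b(\zeta)/(1+\Lambda_1)$. Define $f$ by $\gamma f=\frac{\gamma L}2|\cdot|^2-h$, where
$$h(y)=M\min_v\big\{H_1(v)+\tfrac12|y-v|^2\big\}.$$
The function $h$ is semialgebraic, 2-homogeneous and convex, with $M$-Lipschitz gradient. So $f$ has the required constants.

Along $x_k=\zeta^k$ we have $\nabla h(y_{b,k})=\frac{M\Lambda_1}{1+\Lambda_1}y_{b,k}$, where
$$\frac{\Lambda_1}{1+\Lambda_1}=\beta+\frac{i\phi}2\beta(1-\beta)+O(\phi^2).$$
Hence $\xi_k=Yx_{k+1}$ with
$$\rho Y=e^{-i\phi}\Big(P(\zeta)+p_b(\zeta)\frac{M\Lambda_1}{1+\Lambda_1}\Big)=S-\frac{i\phi}2J+O(\phi^2),$$
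$$S=P+Mp_b\beta,\qquad J=2(P-\rho P')+Mp_b\beta(1-\beta)>0.$$
Since $S-m\rho=J-\delta(\rho)>J$, the number $\Lambda=Y-m$ satisfies (13) for large $N$. Take the corresponding $H$ with $z=1$, and define $g$ by $G=\frac m2|\cdot|^2+H$. Then $\xi_k\in\partial G(x_{k+1})$, so $\zeta^k$ is a trajectory.

It remains to check (2). The function $P$ is concave on $(0,1]$, so
$$1-\gamma L=P(1)\le P+(1-\rho)P'<P/\rho.$$
Similarly $1<p_b/\rho$. Thus $S/\rho>1-\gamma L+M\beta$. As $N\to\infty$, Lemma 7 gives $2G(y)\ge(S/\rho-o(1))|y|^2$. Taking $v=(1-\beta)y$ gives $2h(y)\le(M\beta+o(1))|y|^2$. So $G-\psi$ is bounded below by a positive multiple of $|y|^2$. ∎

Let $\gamma<1/L$, with the $a_i$ not all zero. If $m=0$, which is the setting of [1], then $\delta\ge0$ forces $P\ge2\rho P'>0$. The hypothesis $P>\rho P'$ therefore holds near every zero of $\delta$. In particular, the heavy-ball threshold $3a/(1+a-\gamma L)$ is exact whenever it is below $1$.

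For $s=1$, $a_0=b_0=a\in(0,1)$ and any $m$, the hypothesis reads $\rho>2a/(1+a)$, and $\delta$ is negative at that endpoint. So the admissible interval containing $1$ cannot be extended downward in this case either. We do not decide the boundary case $\delta(\rho)=0$. The trajectories in Theorem 9 and in Section 7.1 start with nonzero velocity.

## 7. Examples

### 7.1 A Continuum of Factors

Let $s=1$, $0<\gamma\mu<1$, and take Nesterov's choice $a_0=b_0=a=(1-\sqrt{\gamma\mu})/(1+\sqrt{\gamma\mu})$. For $x=(v,w)\in\mathbb C\times\mathbb R$ let
$$f(x)=\frac\mu2\|x\|^2,\qquad g(x)=\frac{|v|^4}{2\gamma(w^2-|v|^2)}\quad\text{if }|v|<w,$$
with $g(0)=0$ and $g=+\infty$ elsewhere. The function $g$ is l.s.c. and semialgebraic. It is convex, being a multiple of the square of the nonnegative convex function $|v|^2/\sqrt{w^2-|v|^2}$.

Put $\rho_c=2a/(1+a)=1-\sqrt{\gamma\mu}$. Inside the cone, the iteration is
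$$\nabla G(x_{k+1})=2\rho_cx_k-\rho_c^2x_{k-1},\qquad\nabla G(v,w)=\big(\chi^2v,\ (2\chi-\chi^2)w\big),$$
where $\chi=w^2/(w^2-|v|^2)$. For $\phi\in[0,\pi/2)$ consider
$$x_k=(\rho_c\cos\phi)^k\big(\sqrt{1-\cos\phi}\;e^{ik\phi},\ 1\big).$$
Here $\chi=1/\cos\phi$. The equation for $w$ is immediate, and the equation for $v$ reduces to the identity $2\chi e^{-i\phi}-\chi^2e^{-2i\phi}=\chi^2$.

So every number in $(0,\rho_c]$ is a convergence factor at the unique minimizer of this strongly convex problem. By contrast, $[\sqrt a,1]$ is admissible, so at any minimizer of a convex semialgebraic problem it contains only finitely many factors. The gap $\sqrt a-\rho_c$ between the two regimes is $O(\gamma\mu)$.

### 7.2 SCAD and $\ell_1$ Regularized Least-Squares

Let $f(x)=\frac12\|Dx-y\|^2$ and $g=\lambda\|\cdot\|_1$. Then $\hat G$ equals $\frac12\|\cdot\|^2$ on the critical cone and $+\infty$ off it, and (8) is a cone-constrained eigenvalue problem in the sense of Seeger [19]. By Theorem 5, every admissible factor solves
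$$\rho=p_a(\rho)-\gamma\chi\,p_b(\rho),$$
where $\chi$ is an eigenvalue of $D_J^\top D_J$ for some index set $J$ with
$$\operatorname{supp}x^*\subseteq J\subseteq\{j:|\nabla_jf(x^*)|=\lambda\}.$$
Under strict complementarity there is only one such $J$, and we recover the usual characteristic equation [2]. In all cases MiFB coincides with its magnified version near $x^*$. Hence the admissible factors in $(0,1)$ are exactly the admissible eigenvalues in $(0,1)$.

The SCAD penalty with shape parameter $\kappa>2$ is weakly convex with $\omega=1/(\kappa-1)$, and the objective satisfies (2) for some $\mu>0$ [3]. For $\gamma<\kappa-1$, Theorem 6 applies at every limit point with $l=0$. If no $|x_j^*|$ lies in $[\lambda,\kappa\lambda]$, the penalty is convex near $x^*$. We may then take $\omega=0$ and obtain a factor below $1/(1+\sqrt{\gamma\mu})$, whether or not strict complementarity holds.

## References

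[1] P. R. Johnstone and P. Moulin, "Convergence rates of inertial splitting schemes for nonconvex composite optimization," arXiv:1609.03626, 2016.

[2] J. Liang, J. Fadili and G. Peyré, "A multi-step inertial forward–backward splitting method for non-convex optimization," arXiv:1606.02118, 2016.

[3] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, 2018.

[4] S. Tao, D. Boley and S. Zhang, "Local linear convergence of ISTA and FISTA on the LASSO problem," *SIAM J. Optim.*, 2016.

[5] S. Kassing and S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality," arXiv:2410.16849.

[6] Z. Feng and H. Yuan, "Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality," arXiv:2603.21516.

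[7] J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre, "Heavy ball momentum for non-strongly convex optimization," arXiv:2403.06930.

[8] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125.

[9] P. Yue, C. Fang and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

[10] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[11] J.-F. Aujol, C. Dossal and A. Rondepierre, "Optimal convergence rates for Nesterov acceleration," *SIAM J. Optim.*, 2019.

[12] M. Pituk, "More on Poincaré's and Perron's theorems for difference equations," *J. Difference Equ. Appl.*, 2002.

[13] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

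[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[16] P. Ochs, Y. Chen, T. Brox and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, 2014.

[17] K. Gupta and S. Wojtowytsch, "Nesterov acceleration in benignly non-convex landscapes," *ICLR*, 2025.

[18] B. Wen, X. Chen and T. K. Pong, "Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems," *SIAM J. Optim.*, 2017.

[19] A. Seeger, "Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions," *Linear Algebra Appl.*, 1999.
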